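# The Query–Space Complexity of Property Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries a property tester for $f\colon\{0,1\}^n\to\{0,1\}$ needs when it keeps only $s$ bits between queries.

For monotonicity the answer is $\exp(\tilde\Theta((n-s)/\sqrt n))$. Although $\tilde O(\sqrt n)$ bits suffice when queries are free, a tester with polynomially many queries needs $n-\tilde O(\sqrt n)$ bits, almost the length of a whole query. For $k$-juntas the answer is $\Theta(k\log(2nk/s))$. For linear threshold functions it is $n^{\Theta(1)}$ throughout the range from logarithmic space to $n^{0.99}$.

We also characterize the space complexity of constant-query testing. Under a mild smoothness condition, it is the logarithm of the least number of parts in a partition of the domain whose densities approximately determine the property. For properties invariant under permuting the variables, this quantity is either $O(\log n)$ or $\Theta(n)$.

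## 1 Introduction

A property tester decides whether a function has a property, or is far from having it, by querying a few of its values. Most efficient testers rely on correlated queries, and correlating a query with an earlier one takes memory.

Canonne, Chen, Pires, Pitassi and Servedio [CCPPS26] recently began the study of this resource. For five basic properties they nearly determined the least space in which testing is possible when queries are unlimited. Three of their testers make far more queries than the classical ones. Since few queries are the usual goal of testing, this leaves the following question:

> *How much memory does a tester need if it must also make few queries?*

### 1.1 Some motivating examples and questions

- Monotonicity can be tested with $\tilde O(\sqrt n)$ queries and linear space [KMS18], or with $2^{\tilde O(\sqrt n)}$ queries and $\tilde O(\sqrt n)$ space [CCPPS26]. What happens in between? Can $0.99n$ bits support polynomially many queries?

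- The space-optimal testers of [CCPPS26] make $n^{O(k)}$ queries for $k$-juntas and $\mathrm{poly}(n)$ queries for linear threshold functions (LTFs). With unrestricted memory, neither problem has any dependence on $n$ [Bla09, MORS10]. Are these losses necessary?

- The standard tester for symmetry uses $O(1)$ queries and $O(\log n)$ space. Which other properties have such a tester? More generally, [CCPPS26, Section 1.4] asks which properties can be tested optimally in both resources at once, and whether some combinatorial parameter determines space complexity.

### 1.2 The testing framework

We use the clock-equipped version of the model of [CCPPS26]. The tester has $2^s$ states and knows how many queries it has made. It draws each query from a distribution determined by its state and the time. It then updates its state using the query and the answer. These operations may be arbitrarily complex. Section 4 gives the definition.

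Throughout, the distance parameter $\varepsilon$ is a constant on which hidden constants may depend, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

### 1.3 Main results

Our first result gives the tradeoff for each of the three properties left open in [CCPPS26].

**Main Theorem A.** For every sufficiently small constant $\varepsilon$, the query complexity of $\varepsilon$-testing in space $s$ is as shown in Table 1.

| Property | Range of $s$ | Query complexity | Source |
|---|---|---|---|
| Monotonicity | $C\sqrt n\log^2 n\le s\le n-C\sqrt n\log n$ | $\exp\big(\tilde\Theta\big(\tfrac{n-s}{\sqrt n}\big)\big)$ | Theorems 8, 12 |
| $k$-Juntas, $k\le n^{0.49}$ | $Ck\log n\le s\le n$ | $\Theta\big(k\log\tfrac{2nk}{s}\big)$ | Theorems 11, 19 |
| LTFs | $C\log n\le s\le n^{0.99}$ | $n^{\Theta(1)}$ | [CCPPS26, Theorem 33], Theorem 20 |

Table 1: Query–space tradeoffs. Here $C$ is a sufficiently large constant.

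A monotonicity tester with $0.99n$ bits needs $2^{\Omega(\sqrt n)}$ queries, and the least space that allows polynomially many queries is $n-\tilde\Theta(\sqrt n)$. Neither monotonicity nor LTFs can be tested optimally in both resources. For juntas, the number of queries in optimal space falls from $n^{O(k)}$ to $\Theta(k\log n)$.

Our second result concerns arbitrary properties. Call a partition of the domain *$\varepsilon$-good* for $\mathcal P$ if rearranging the values of any $f\in\mathcal P$ within the parts always gives a function $\varepsilon$-close to $\mathcal P$. Let $\kappa_\varepsilon(\mathcal P)$ be the least number of parts in such a partition. Call $\mathcal P$ *smoothly testable* if it has constant-query testers that query each point with probability $O(2^{-n})$. This covers every constant-query testable property that is closed under shifts, and every property that is tolerantly testable with constantly many queries (Section 3.1).

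**Main Theorem B** (Theorems 10 and 14)**.** Let $\mathcal P$ be smoothly testable and let $s(n)\ge1$. The following are equivalent:

1. For every $\varepsilon>0$, $\mathcal P$ is $\varepsilon$-testable with $O(1)$ queries and $O(s(n))$ space.
2. For every $\varepsilon>0$, $\log\kappa_\varepsilon(\mathcal P)=O(s(n))$.

Moreover, for *every* property, smoothly testable or not, a $q$-query $\varepsilon$-tester needs space at least $2^{-O(q)}\log\kappa_{2\varepsilon}(\mathcal P)$.

For properties invariant under permuting the variables we deduce a gap: either logarithmic space suffices for constant-query testing, or linear space is necessary (Corollary 17). The second case includes every such class that has $2^{o(2^n)}$ members and contains a function far from symmetric. Juntas, LTFs, low-degree polynomials, small DNFs and small decision trees are all examples.

### 1.4 Discussion and future work

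Main Theorem B answers the characterization question of [CCPPS26] for constant-query testers. In their original setting of unlimited queries we obtain less. For smoothly testable properties, Theorems 10 and 15 place the space between $\Omega(\log\log\kappa)$ and $O(\log\kappa)$. LTFs attain the lower end and linearity the upper end, so an exact characterization there needs a finer parameter. That problem remains open.

The exponential dependence on $q$ in Main Theorem B is necessary. Indeed, 1-juntas have $\log\kappa=\Omega(n)$, yet they can be tested with $O(\log n)$ queries and space. We have not determined the logarithmic factors in the exponent for monotonicity, or the exponent for LTFs.

### 1.5 Related work

The closest work is [CCPPS26]. Its tradeoffs come from simulating the clock, so they apply only below the minimum space of a clockless tester, for instance below $c\sqrt n$ for monotonicity. We borrow two of its ideas. One is to make yes- and no-instances agree on heavily queried points. The other is to combine noise, Fourier truncation and a hard-coded sample in a monotonicity tester.

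- The partitions defining $\kappa$ are due to Blais and Yoshida [BY16]. They proved that a property is testable from constantly many uniform samples if and only if $\kappa_\varepsilon=O(1)$ for every $\varepsilon$. Main Theorem B shows that the same parameter, at every scale, measures the memory of testers that choose their queries.

- Our hard instances for monotonicity use Talagrand's random DNFs [Tal96], brought into testing by Belovs and Blais [BB16]. Black [Bla24] used them to prove a $2^{\Omega(\sqrt n)}$ lower bound for uniform samples. The corresponding bound here holds for adaptive queries.

- Memory–sample tradeoffs are known for learning [SVW16, Raz19] and distribution testing [DGKR19]. In those settings, as in streaming monotonicity testing [ABC+26], the algorithm cannot choose what it sees.

- Arunachalam and Schatzki [AS26] show that stabilizer testing with $k$ qubits of quantum memory takes $\Theta(n-k)$ copies. That tradeoff also depends on how far the memory falls short of one observation.

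### 1.6 AI Methodology

This paper, including its proofs, was written by an AI system (Claude). It has not been refereed or formally verified.

## 2 Technical Overview

### 2.1 Upper bounds

**Monotonicity.** To save $d$ bits, we choose a block of $d$ variables and store only the other $n-d$. A monotone function has total influence $O(d/\sqrt n)$ on a typical block. After noise is applied inside the block, it is very close to a polynomial of degree $\tilde O(d/\sqrt n)$ in those variables. A short hard-coded list of assignments to the block can then replace a random assignment.

**General properties and juntas.** Given a good partition, a smooth tester need only remember which parts its queries lie in. For juntas, we locate the relevant blocks of variables with $k$-wise independent queries, which have short descriptions. We then verify the outcome with truly random queries.

### 2.2 Lower bounds

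**Monotonicity.** A tester with $n-d$ bits has only about $2^{n-d}$ query distributions. The points having probability above $2^{-d/2}$ under any of them form a tiny set. Even its upward closure within the middle layers is tiny, so we can fix the function to 1 there without violating monotonicity.

Every informative query now has small probability given the entire past. It therefore lies at distance $\tilde\Omega(d)$ from all earlier queries. Points this far apart almost never satisfy a common term of a Talagrand DNF. Until that happens, the tester cannot tell one random bit per term from one random bit per point.

**General properties.** We run the tester with coin flips in place of answers and record one random transition. This assigns to each query point a random label of $O(s+q)$ bits, independently of the input. A hybrid argument shows that the tester only detects the correlations of $f$ with these labels. Sampling $2^{O(q)}$ labels for each point then gives a good partition. The same hybrid argument, with hypercontractivity, gives the bounds for juntas and LTFs.

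## 3 Preliminaries

Logarithms are base 2, and $n$ is sufficiently large. Densities, norms and the distance $\mathrm{dist}$ refer to the uniform distribution. A function is $\varepsilon$-far from $\mathcal P$ if its distance to $\mathcal P$ is at least $\varepsilon$. We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $\varphi^{=j}$ for the level-$j$ Fourier part of $\varphi$, and $\mathsf{Mon}$ for the monotone Boolean functions. For real-valued $g$, let
$$V(g)=\sum_{i=1}^n\mathbf E_x\big[(g(x^{i\leftarrow0})-g(x^{i\leftarrow1}))_+\big].$$

**Fact 1.**

(a) Every $f\in\mathsf{Mon}$ has $\sum_i\mathbf{Inf}_i(f)\le\sqrt n$, where $\mathbf{Inf}_i(f)=\Pr[f(x)\ne f(x^{\oplus i})]$ [O'D14].

(b) Every Boolean $g$ has $\mathrm{dist}(g,\mathsf{Mon})\le V(g)$ [GGL+00].

(c) For $0\le\theta\le1$, $\sum_S\theta^{|S|}\widehat\varphi(S)^2\le\|\varphi\|_{1+\theta}^2$ (hypercontractivity, see [O'D14]).

The next lemma is a standard level inequality.

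**Lemma 2.** If $\|\varphi\|_1\le1$ and $\|\varphi\|_\infty\le2^\ell$, then $\|\varphi\|_2\le2^{\ell/2}$, and $\|\varphi^{=j}\|_2\le(4\ell/j)^{j/2}$ for $1\le j\le\ell$.

*Proof.* We have $\|\varphi\|_{1+\theta}\le2^{\ell\theta/(1+\theta)}$. Take $\theta=1$ for the first claim. For the second, apply Fact 1(c) with $\theta=j/\ell$. □

Call $\mathcal P$ *small* if $\log|\mathcal P|=o(2^n)$. LTFs are small, as are $k$-juntas for $k\le n^{0.49}$. The cube can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains, each with at most $n+2$ monotone labelings, so $\mathsf{Mon}$ is small too.

**Lemma 3.** Let $\mathcal P$ be small and let $U$ have density at least a constant $\beta>0$. If $g$ is fixed outside $U$ and uniformly random on $U$, then $g$ is $\beta/3$-far from $\mathcal P$ with probability $1-o(1)$.

*Proof.* A fixed function differs from $g$ on fewer than $|U|/3$ points with probability at most $e^{-|U|/18}$. Take a union bound over $\mathcal P$. □

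### 3.1 Good partitions and smooth testers

**Definition 4.** Given a partition of $\{0,1\}^n$, a function $g$ is a *shuffle* of $f$ if the two have the same number of ones in each part. The partition is *$\varepsilon$-good* for $\mathcal P$ if every shuffle of every $f\in\mathcal P$ has distance at most $\varepsilon$ from $\mathcal P$. The least number of parts in an $\varepsilon$-good partition is $\kappa_\varepsilon(\mathcal P)$.

The partition into singletons is always good, and refinements of good partitions are good.

**Definition 5.** A tester is *$q$-smooth* if it is non-adaptive, errs with probability at most $1/10$, makes at most $q$ queries, and queries each point with probability at most $q/2^n$. A property is *smoothly testable* if for every $\varepsilon>0$ it has a $q$-smooth $\varepsilon$-tester with $q$ independent of $n$.

The usual testers for linearity and symmetry are smooth. In general, a constant-query tester can be amplified and made non-adaptive at constant cost. There are then two easy ways to make it smooth.

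- If $\mathcal P$ is closed under the shifts $f(x)\mapsto f(x\oplus a)$, run the tester on a random shift.
- Suppose the tester is tolerant: with $q$ queries it accepts $\delta$-close functions and rejects $\varepsilon/2$-far ones, for a constant $0<\delta<\varepsilon/2$. At most a $\delta$ fraction of points are queried with probability above $q/(\delta2^n)$. Substituting the answer 0 at these points gives a smooth $\varepsilon$-tester.

## 4 The Bounded-Memory Model

### 4.1 Memory-bounded testers

**Definition 6.** For integers $q,s\ge1$, a *$(q,s)$-algorithm* has $2^s$ states and a distribution for its initial state. At time $t\in[q]$, in state $v$, it draws $x$ from a distribution $\mathcal Q_{t,v}$ and receives $b=f(x)$. It then moves to state $v'$ with probability $\mathcal M_{t,v}(x,b,v')$. The final state determines the output.

Write $\mathrm{acc}(f)$ for the acceptance probability. The algorithm *$\varepsilon$-tests* $\mathcal P$ if $\mathrm{acc}(f)\ge2/3$ for $f\in\mathcal P$, and $\mathrm{acc}(f)\le1/3$ when $f$ is $\varepsilon$-far from $\mathcal P$.

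The clock can be stored in $O(\log 2q)$ further bits, so our upper bounds also hold without it.

### 4.2 Comparing two runs

The *reference run* of an algorithm answers every query with an independent fair coin. Choose $t\in[q]$ uniformly. Let $x$ be the $t$-th query of the reference run, and let $z=(t,v,b,v')$ record the time, the old state, the answer and the new state. Let $\nu(z,x)$ be their joint distribution, with marginals $\nu(z)$ and $\nu(x)$. The set $\mathcal Z$ of possible records has size $2q4^s$.

Let $\pi_t(v)$ and $\pi_t^f(v)$ be the probabilities of being in $v$ just before query $t$, in the reference run and in the run on $f$ respectively. Put $\Lambda_f(z)=\pi^f_t(v)/\pi_t(v)$, with $0/0=0$. Each trajectory of the first $t-1$ steps on $f$ occurs in the reference run with $2^{-(t-1)}$ times its probability. Hence
$$0\le\Lambda_f(z)\le2^{q-1},\qquad\sum_z\nu(z)\Lambda_f(z)=1.\tag{1}$$

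**Lemma 7.** For all Boolean $f$ and $g$,
$$|\mathrm{acc}(f)-\mathrm{acc}(g)|\le q\sum_{z}\Lambda_f(z)\Big|\sum_x\nu(z,x)(f(x)-g(x))\Big|.$$

*Proof.* Let hybrid $t$ answer the first $t$ queries by $f$ and the rest by $g$. Hybrids $t-1$ and $t$ differ only at step $t$. Their acceptance probabilities therefore differ by at most
$$\frac12\sum_{v,b,v'}\pi_t^f(v)\Big|\sum_x\mathcal Q_{t,v}(x)\mathcal M_{t,v}(x,b,v')(f(x)-g(x))\Big|.$$
Sum over $t$ and use $\nu(z,x)=\pi_t(v)\mathcal Q_{t,v}(x)\mathcal M_{t,v}(x,b,v')/(2q)$. □

## 5 Upper Bounds

### 5.1 Upper bound for monotonicity

**Theorem 8.** Let $d\in[n]$. Put $\lambda=\log n$ if $d\le\varepsilon\sqrt n/50$, and $\lambda=(d/\sqrt n)\log^2n$ otherwise. Monotonicity is $\varepsilon$-testable with $2^{O(\lambda)}$ queries and $n-d+O(\lambda)$ space.

Taking $d=\min\{n,2(n-s)\}$ gives the upper bound in Table 1. Taking $d=\lfloor\varepsilon\sqrt n/50\rfloor$ gives $\mathrm{poly}(n)$ queries in space $n-\Omega(\sqrt n)$.

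The tester first draws and stores a uniformly random cyclic interval $R\subseteq[n]$ of length $d$. Define $\rho$ by
$$1-\rho=\min\Big\{1,\frac{\varepsilon\sqrt n}{50d}\Big\}.$$
Obtain $x'$ from $x$ by resampling each coordinate in $R$ independently with probability $1-\rho$. Let $g(x)=\mathbf E[f(x')]$, and let
$$\Phi=\|f-g\|_1+V(g).$$

**Lemma 9.** For every $R$ we have $\Phi\ge\mathrm{dist}(f,\mathsf{Mon})$. If $f$ is monotone, then $\Phi\le\varepsilon/10$ with probability at least $9/10$ over $R$.

*Proof.* We threshold $g$, as in [BRY14]. For $t\in(0,1)$ let $g_t=\mathbf 1[g>t]$. Fact 1(b) gives $\mathrm{dist}(f,\mathsf{Mon})\le\mathrm{dist}(f,g_t)+V(g_t)$. The integral of the right side over $t$ is $\Phi$.

If $f$ is monotone then so is $g$, so $V(g)=0$. Resampling the coordinates one at a time shows that
$$\|f-g\|_1=\Pr[f(x)\ne f(x')]\le\frac{1-\rho}2\sum_{i\in R}\mathbf{Inf}_i(f).$$
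By Fact 1(a), the expectation of this over $R$ is at most $\varepsilon/100$. Apply Markov's inequality. □

*Proof of Theorem 8.* It suffices to estimate $\Phi$ within $\varepsilon/4$ with probability $9/10$, and to accept if the estimate is at most $\varepsilon/2$.

**Truncation.** Write $x=(y,z)$, where $z=x_R$, and let $f_y=f(y,\cdot)$. Put $\eta=\varepsilon/(100n)$, and let $L\ge0$ be the least integer with $\rho^{L+1}\le\eta$. Let $\mathcal S$ be the family of subsets of $R$ of size at most $L$, and let $D=|\mathcal S|$. If $\rho=0$ then $L=0$, and otherwise $L=O((d/\sqrt n)\log n)$. In both cases $\log(nD)=O(\lambda)$. With $0^0=1$, define
$$h(y,z)=\sum_{S\in\mathcal S}\rho^{|S|}\widehat{f_y}(S)\chi_S(z).$$
Parseval's identity gives $\|g-h\|_2\le\eta$, and so $|V(g)-V(h)|\le2n\eta$.

**Counters.** A quantity in $[-D,D]$ computed during a transition can be rounded at random to $\pm D$ without changing its mean. Its sign is then added to a counter. This estimates the mean within $\eta$, with failure probability $1/\mathrm{poly}(nD)$, using $\mathrm{poly}(nD)$ trials and $O(\log(nD))$ bits.

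**Estimating $\|f-g\|_1$.** Since $f$ is Boolean, $0\le g\le1$ and $\mathbf Eg=\mathbf Ef$, we have $\|f-g\|_1=2\mathbf Ef-2\mathbf E[fg]$. Also $|\mathbf E[fg]-\mathbf E[fh]|\le\eta$, and
$$\mathbf E[fh]=\mathbf E\big[D\rho^{|S|}\,f(y,z)\chi_S(z)\,f(y,z')\chi_S(z')\big]$$
for independent uniform $y,z,z'$ and $S\in\mathcal S$. A trial makes two queries. Between them it stores only $y$, $S$ and $f(y,z)\chi_S(z)$. Estimating $\mathbf Ef$ and $\mathbf E[fh]$ within $\eta$ gives $\|f-g\|_1$ within $6\eta$.

**A hard-coded sample.** Consider all polynomials $p(z)=\sum_{S\in\mathcal S}c_S\chi_S(z)$ with $|c_S|\le2$. There is a multiset $B\subseteq\{0,1\}^R$ of size $\mathrm{poly}(nD)$ such that
$$\big|\mathbf E_{z\in B}[p(z)_+]-\mathbf E_z[p(z)_+]\big|\le\eta\quad\text{for all such }p.\tag{2}$$
To see this, round the coefficients to obtain a pointwise $\eta/4$-net with $(O(D/\eta))^D$ members. Since $|p|\le2D$, Hoeffding's inequality and a union bound over the net show that a random $B$ works.

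**Estimating $V(h)$.** For $x=(y,z)$ let $p_{y,i}(z)=h(x^{i\leftarrow0})-h(x^{i\leftarrow1})$. Then $V(h)=n\,\mathbf E_{y,i,z}[p_{y,i}(z)_+]$, and (2) applies to each $p_{y,i}$. Moreover, at any specified point $(y^*,z^*)$,
$$h(y^*,z^*)=\mathbf E_{z'}\Big[f(y^*,z')\sum_{S\in\mathcal S}\rho^{|S|}\chi_S(z^*)\chi_S(z')\Big].$$
This is the mean of a one-query quantity in $[-D,D]$.

Repeat the following $\mathrm{poly}(nD)$ times. Draw and store $y$ and $i$. For each $z\in B$ in turn, estimate within $\eta$ the two values of $h$ that define $p_{y,i}(z)$. Add the positive part of their difference to a running total.

With high probability, the resulting average is within $4\eta$ of $V(h)/n$. One $\eta$ comes from sampling $(y,i)$, one from (2), and two from the evaluations.

The total error in $\Phi$ is at most $6\eta+6n\eta<\varepsilon/4$. The tester makes $\mathrm{poly}(nD)$ queries. It stores the $n-d$ bits of $y$ and $O(\log(nD))$ other bits. □

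### 5.2 From good partitions to testers

**Theorem 10.** Suppose $\mathcal P$ has a $q$-smooth $\varepsilon$-tester $T$, and let $\delta=\min\{\varepsilon,1/(100q)\}$. Then $\mathcal P$ is $2\varepsilon$-testable with $q$ queries and $O(q\log(2q\,\kappa_\delta(\mathcal P)))$ space.

*Proof.* Take a smallest $\delta$-good partition, and split each part of size less than $100q^2$ into singletons. This leaves at most $100q^2\kappa_\delta(\mathcal P)$ parts. Let $\sigma$ be a uniformly random permutation of the domain that preserves every part. Consider running $T$ on $f\circ\sigma$.

If $f\in\mathcal P$, then $f\circ\sigma$ is $\delta$-close to a member of $\mathcal P$. By smoothness, $T$ accepts with probability at least $0.9-q\delta\ge0.89$.

If $f$ is $2\varepsilon$-far, then $f\circ\sigma$ is $\varepsilon$-far. Otherwise $\mathrm{dist}(f,h\circ\sigma^{-1})<\varepsilon$ for some $h\in\mathcal P$, while $h\circ\sigma^{-1}$ is $\delta$-close to $\mathcal P$. So $T$ rejects with probability at least $0.9$.

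It remains to simulate this run. We may assume that the queries of $T$ are distinct. Their images under $\sigma$ are uniform samples, without replacement, from their parts. Sampling with replacement instead changes the distribution by at most $0.01$.

The simulation therefore draws the queries of $T$ and stores only their sequence of parts. It queries a uniform point of each part and stores the answers. Given the parts, these answers are independent of the coins of $T$. In its last transition it can thus resample those coins conditioned on the parts, and output the decision of $T$. □

### 5.3 Upper bound for $k$-juntas

**Theorem 11.** For $Ck\log n\le s\le n$, $k$-juntas are $\varepsilon$-testable in space $s$ with $O(k\log(2nk/s))$ queries.

*Proof.* Blais [Bla09] gives an $\varepsilon/2$-tester with error $1/10$ and $q_0=O(k\log2k)$ queries, for any number of variables. We use that tester and also its idea of binary search over blocks.

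Split $[n]$ into $\lceil n/b\rceil$ blocks of size at most $b=\max\{1,\lfloor s/(4kq_0)\rfloor\}$. Maintain a list of blocks, initially empty, with union $U$. A $k$-wise independent uniform $n$-bit string can be stored as a seed of $O(k\log n)$ bits.

1. Repeat $T=10k\lceil6/\varepsilon\rceil$ times. Independently draw two $k$-wise independent strings $x,y$, and overwrite $y_U$ by $x_U$. If $f(x)\ne f(y)$, use binary search over their blockwise hybrids to find a new block containing a relevant variable, and add it to the list. Reject if the list exceeds $k$ blocks.
2. Draw a $k$-wise independent string $z$, and let $h(x)=f(x_U,z_{[n]\setminus U})$. Compare $f$ with $h$ on $\lceil6/\varepsilon\rceil$ uniform points, and reject on any disagreement.
3. If $b=1$, accept. Otherwise, run Blais's tester on $h$ as a function of the variables in $U$.

*Completeness.* Let $f$ be a $k$-junta. Let $I(U)$ be the probability that $f$ differs on two uniform strings that agree on $U$. It equals $2\sum_{S\not\subseteq U}\widehat f(S)^2$, so it is non-increasing in $U$.

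By $k$-wise independence, a round of Step 1 adds a block with probability exactly $I(U)$. At most $k$ blocks are ever added, so the final $U$ has $\mathbf E[I(U)]\le k/T$. Each comparison in Step 2 fails with probability $\mathbf E[I(U)]$, so that step rejects with probability at most $1/10$. Since $h$ is a $k$-junta, Step 3 rejects with probability at most $1/10$.

*Soundness.* Let $f$ be $\varepsilon$-far. If $\mathrm{dist}(f,h)\ge\varepsilon/2$, Step 2 rejects with probability at least $1-e^{-3}$. Otherwise $h$ is $\varepsilon/2$-far from $k$-juntas. Then $b>1$, and Step 3 rejects with probability at least $9/10$.

*Resources.* There are $O(nkq_0/s)$ blocks, so each of the at most $k+1$ searches costs $O(\log(2nk/s))$ queries. The list, seeds and counters take $O(k\log n)$ bits. Step 2 also stores $x_U$. Step 3 stores its entire transcript, which takes at most $q_0(kb+1)\le s/2$ bits, and samples each action conditioned on that transcript. □

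## 6 Lower Bounds

### 6.1 The lower bound for monotonicity

**Theorem 12.** There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Let $\mathcal P\supseteq\mathsf{Mon}$ be small, and let $d=n-s\ge C\sqrt n\log n$. Every $(q,s)$-algorithm that $\varepsilon_0$-tests $\mathcal P$ satisfies
$$\log q\ge\frac{c\,d}{\sqrt n\,\log(2n/d)}.$$

In particular, $q=\mathrm{poly}(n)$ forces $s\ge n-O(\sqrt n\log^2n)$. The theorem applies to unateness as well as monotonicity.

*Proof.* We may assume $q\le2^{d/8}$.

**Removing the heavy points.** Let
$$H=\{x:\mathcal Q_{t,v}(x)>2^{-d/2}\text{ for some }t,v\}.$$
Then $|H|\le q2^s2^{d/2}\le2^{n-3d/8}$. Let $W$ be the set of points whose weight is within $\sqrt n$ of $n/2$. It has density at least $3/4$. Let $H^\uparrow$ be the upward closure of $H\cap W$ inside $W$. Then
$$|H^\uparrow|\le|H|\,(n+1)^{2\sqrt n}=o(2^n).$$
So the *free region* $F=W\setminus H^\uparrow$ has density at least $1/2$, and it is disjoint from $H$.

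All our functions equal 0 below $W$, and equal 1 on $H^\uparrow$ and above $W$. The first of these regions is downward closed and the second is upward closed. Hence filling in $F$ with the values of any monotone function gives a monotone function.

**The two distributions.** Let $w=\lceil\sqrt n\rceil$ and $N=2^w$. Draw independent terms $T_1,\dots,T_N$, each the AND of $w$ independent uniformly random variables. On $F$, both $f$ and $g$ equal 0 at points satisfying no term, and 1 at points satisfying at least two. Let $U$ be the set of points of $F$ satisfying exactly one term.

- For the yes-function $f$, draw a uniform bit for each term. Each $x\in U$ receives the bit of its term. This function is always monotone.
- For the no-function $g$, each $x\in U$ receives its own uniform bit.

A point of $W$ satisfies a given term with probability $p\in[e^{-3}/N,e^3/N]$. It satisfies exactly one with probability $Np(1-p)^{N-1}\ge4\beta$, for an absolute constant $\beta>0$. The expected density of $U$ is thus at least $2\beta$. So with probability at least $\beta$, the set $U$ has density at least $\beta$. Set $\varepsilon_0=\beta/3$.

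**The ideal run.** The *ideal run* answers each query in $U$ with a fresh coin, and answers other queries as $f$ and $g$ do. A *collision* is a pair of queries in $F$, made at different times, that satisfy a common term. Let
$$r=\Big\lfloor\frac d{100\log(2n/d)}\Big\rfloor.$$
A Hamming ball of radius $r$ has at most $(en/r)^r\le2^{d/8}$ points.

**Claim 13.** Over the choice of terms and all coins, the ideal run has a collision with probability at most $2^{-d/8}+q^2e^{3-r/\sqrt n}$.

We first finish the proof assuming the claim. Fix terms for which $U$ has density at least $\beta$. By Lemma 3, the expected acceptance probabilities of $f$ and $g$ differ by at least $1/3-o(1)\ge1/4$.

Before the first collision, every query in $U$ reveals a new uniform bit, under both $f$ and $g$. Each of these two runs can therefore be coupled to agree with the ideal run whenever the ideal run has no collision. So for these terms, a collision has probability at least $1/8$. Averaging over the terms gives
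$$\beta/8\le2^{-d/8}+q^2e^{3-r/\sqrt n}.$$
Since $r/\sqrt n\ge C/101$, a sufficiently large $C$ gives $q\ge e^{r/(4\sqrt n)}$. □

*Proof of Claim 13.* Condition on the terms and on everything before a given query. That query equals any particular point of $F$ with probability at most $2^{-d/2}$. So the probability that some query in $F$ lies within distance $r$ of an earlier query is at most
$$q^2\,2^{d/8}\,2^{-d/2}\le2^{-d/8}.$$

For $i\in[N]$ and $a<b$, let $E_{i,a,b}$ be the following event: $a$ and $b$ are the first two times at which a query in $F$ satisfies $T_i$, and these two queries are more than $r$ apart. Outside the event of the previous paragraph, any collision implies some $E_{i,a,b}$.

The queries may depend on $T_i$. To remove this dependence, consider a modified run with the same coins and the same other terms. Its oracle treats $T_i$ as satisfied at time $a$ and as unsatisfied at all other times. This run is independent of $T_i$. On $E_{i,a,b}$, it gives the same first $b-1$ answers as the ideal run, so it makes the same first $b$ queries.

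Thus $E_{i,a,b}$ implies that queries $a$ and $b$ *of the modified run* lie in $W$, are more than $r$ apart, and both satisfy $T_i$. Two such points have at most $n/2+\sqrt n-r/2$ common ones. By independence,
$$\Pr[E_{i,a,b}]\le\Big(\frac12+\frac1{\sqrt n}-\frac r{2n}\Big)^w\le2^{-w}e^{3-r/\sqrt n}.$$
Sum over the at most $2^wq^2$ triples $(i,a,b)$. □

### 6.2 From testers to good partitions

**Theorem 14.** If a $(q,s)$-algorithm $\varepsilon$-tests $\mathcal P$, then $\log\kappa_{2\varepsilon}(\mathcal P)\le2^{O(q)}s/\varepsilon^2$.

*Proof.* Use the reference distribution $\nu$ of Section 4.2. The set $H=\{x:\nu(x)>1/(\varepsilon2^n)\}$ has density at most $\varepsilon$.

Give each point a random label $Y(x)\in\mathcal Z\cup\{\bot\}$. For $x\notin H$, the label is $z$ with probability $\varepsilon2^n\nu(z,x)$, and $\bot$ with the remaining probability. For $x\in H$, it is $\bot$. For each sign pattern $\sigma\colon\mathcal Z\to\{\pm1\}$, put $\sigma(\bot)=0$ and $u_\sigma(x)=\mathbf E[\sigma(Y(x))]$.

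Let $m=\lceil16q^24^q/\varepsilon^2\rceil$. If $2^n<2m|\mathcal Z|$, the partition into singletons already meets the bound. Assume otherwise.

Independently draw $m$ labels for every point, and let $\tilde u_\sigma(x)$ be the average of $\sigma$ over the labels of $x$. For fixed $\sigma$, the variables $|\tilde u_\sigma(x)-u_\sigma(x)|$ are independent, lie in $[0,2]$, and have mean at most $1/\sqrt m$. Hoeffding's inequality gives
$$\Pr\big[\|\tilde u_\sigma-u_\sigma\|_1>2/\sqrt m\big]\le e^{-2^n/(2m)}\le e^{-|\mathcal Z|}.$$
There are $2^{|\mathcal Z|}$ patterns. We can therefore fix the labels so that $\|\tilde u_\sigma-u_\sigma\|_1\le2/\sqrt m$ for all of them.

Partition the points according to their $m$-tuples of labels. There are at most $(|\mathcal Z|+1)^m$ parts, which meets the bound. Every $\tilde u_\sigma$ is constant on each part.

Let $g$ be a shuffle of $f\in\mathcal P$. Then $\mathbf E[\tilde u_\sigma\cdot(f-g)]=0$ for all $\sigma$. Let $g'$ equal $f$ on $H$ and $g$ elsewhere. We have
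$$\sum_z\Big|\sum_x\nu(z,x)(f(x)-g'(x))\Big|=\frac1\varepsilon\max_\sigma\mathbf E[u_\sigma\cdot(f-g)]\le\frac2{\varepsilon\sqrt m}.$$
By Lemma 7 and (1), $|\mathrm{acc}(f)-\mathrm{acc}(g')|\le q2^q/(\varepsilon\sqrt m)\le1/4$. Hence $\mathrm{acc}(g')>1/3$, so $g'$ is not $\varepsilon$-far from $\mathcal P$. It follows that $\mathrm{dist}(g,\mathcal P)\le2\varepsilon$. □

Together with Theorem 10, this proves Main Theorem B.

We next treat unlimited queries. An $M$-state tester in the sense of [CCPPS26] has time-independent rules $\mathcal Q_v,\mathcal M_v$, and is judged by its long-run average acceptance probability. We use their Corollary 11: if such a machine $\varepsilon$-tests $\mathcal P$, and its transition matrices on $f\in\mathcal P$ and on $g$ agree entrywise within a factor $1+1/(10M)$, then $g$ is not $\varepsilon$-far from $\mathcal P$.

**Theorem 15.** If $\mathcal P$ has an $M$-state $\varepsilon$-tester with unlimited queries, then $\log\kappa_{2\varepsilon}(\mathcal P)=O(M^2\log(2M/\varepsilon))$.

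*Proof.* Let $R$ be a power of two in $[8M^2/\varepsilon,16M^2/\varepsilon)$, and let $\tau=1/(20MR)$. If $R>2^n$, use singletons.

Otherwise, consider each of the $2M^2$ triples $j=(v,b,v')$, with weights $\delta_j(x)=\mathcal Q_v(x)\mathcal M_v(x,b,v')$. Sort the domain by decreasing weight and cut it into $R$ equal chunks. Label $x$ by its chunk and by $\lfloor\delta_j(x)/(\tau a)\rfloor$, where $a$ is the largest weight in that chunk (use 0 if $a=0$). Partition the domain according to all these labels. There are at most $(R(1+1/\tau))^{2M^2}$ parts.

Let $g$ be a shuffle of $f\in\mathcal P$. For $j=(v,b,v')$, let $P_j$ be the shortest initial union of chunks containing at least $2^n/R$ points with $f(x)=b$. If there is none, let $P_j$ be the whole domain. In either case $P_j$ has at most $2\cdot2^n/R$ such points. It is a union of parts, so the same count holds for $g$. Thus $f$ and $g$ differ on at most $4\cdot2^n/R$ points of $P_j$.

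Let $g'$ equal $f$ on $\bigcup_jP_j$ and $g$ elsewhere. Then $g'$ is still a shuffle of $f$, and $\mathrm{dist}(g,g')\le8M^2/R\le\varepsilon$.

Put $A_j(f)=\sum_{x:f(x)=b}\delta_j(x)$. Let $a_j$ be the largest weight outside $P_j$, or 0 if $P_j$ is the whole domain. Then $A_j(f)\ge a_j2^n/R$. On each part outside $P_j$, the weights vary by at most $\tau a_j$. Therefore
$$|A_j(f)-A_j(g')|\le\tau a_j2^n\le A_j(f)/(20M).$$
Each transition probability is a sum of two quantities $A_j$. The cited corollary shows that $g'$ is not $\varepsilon$-far, so $\mathrm{dist}(g,\mathcal P)\le2\varepsilon$. □

### 6.3 A gap for permutation-invariant properties

Call $\mathcal P$ *permutation-invariant* if it is closed under permuting the $n$ variables.

**Theorem 16.** For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. If $\mathcal P$ is permutation-invariant, then either $\log\kappa_\varepsilon(\mathcal P)\ge cn$, or the partition into the $n+1$ Hamming layers is $2\varepsilon$-good.

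*Proof.* Let $\gamma$ be a sufficiently small multiple of $\varepsilon^2$, and let $c=\gamma^2$. Suppose there is an $\varepsilon$-good partition with at most $2^{cn}$ parts. Refine it by the layers to obtain a partition $\Pi$ with $K\le(n+1)2^{cn}$ parts.

Let $g$ have the same number of ones as $f\in\mathcal P$ in every layer, and let $\varphi=f-g$. For a permutation $\pi$ of the variables, define
$$\Delta(\pi)=2^{-n}\sum_{B\in\Pi}\Big|\sum_{x\in B}\varphi(\pi x)\Big|.$$
Changing a $\Delta(\pi)$ fraction of the values of $g\circ\pi$ makes it a $\Pi$-shuffle of $f\circ\pi\in\mathcal P$. So $\mathrm{dist}(g,\mathcal P)\le\varepsilon+\Delta(\pi)$, and it suffices to prove $\mathbf E_\pi[\Delta(\pi)^2]=O(\gamma)$.

Let $x$ be uniform, and let $x'$ be uniform in the part of $x$. By Cauchy–Schwarz,
$$\mathbf E_\pi[\Delta(\pi)^2]\le\mathbf E[\varphi(\pi x)\varphi(\pi x')].$$
Let $w=|x|=|x'|$ and $j=|x\wedge x'|$. Call the pair *typical* if $|w-n/2|\le\gamma n$ and $|j-n/4|\le\gamma n$.

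Parts of density less than $\gamma/K$ have total density at most $\gamma$. On the other parts, each pair $(x,x')$ is at most $K/\gamma$ times as likely as it is for two independent uniform points. The pair is therefore atypical with probability at most $\gamma+(K/\gamma)\cdot4e^{-2\gamma^2n}\le2\gamma$.

Fix a typical pair. Then $(a,b)=(\pi x,\pi x')$ is a uniform pair of weight-$w$ strings with $j$ common ones. We use the standard decomposition of functions on a layer (see [Fil16]). They form an orthogonal sum of spaces $V_i$, for $0\le i\le\min\{w,n-w\}$, and every operator commuting with permutations acts as a scalar on each $V_i$. The space $V_0$ consists of the constants, and $V_i$ contains $\prod_{l\le i}(a_{2l-1}-a_{2l})$.

The operator taking $\psi$ to $\mathbf E[\psi(b)\mid a]$ therefore acts on $V_i$ as
$$\lambda_i=\mathbf E\Big[\prod_{l\le i}(b_{2l-1}-b_{2l})\,\Big|\,a\Big],\qquad\text{where }a\text{ begins with }(10)^i.$$
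Reveal $b$ two coordinates at a time. For $l\le\min\{i,\gamma n\}$, the bits of pair $l$ are conditionally independent, and each is 1 with probability $1/2\pm O(\gamma)$.

If $1\le i\le\gamma n$, the last factor has conditional mean $O(\gamma)$. If $i>\gamma n$, each of the first $\lfloor\gamma n\rfloor$ factors vanishes with conditional probability at least $1/3$. In both cases $|\lambda_i|=O(\gamma)$. Since $|\varphi|\le1$ and $\varphi$ has mean zero on the layer, $\mathbf E[\varphi(a)\varphi(b)]=O(\gamma)$. □

**Corollary 17.** Let $\mathcal P$ be permutation-invariant.

(a) Suppose $\mathcal P$ is smoothly testable. Then either it is $\varepsilon$-testable with $O(1)$ queries and $O(\log n)$ space for every $\varepsilon$, or for some $\varepsilon$ every constant-query $\varepsilon$-tester needs $\Omega(n)$ space for infinitely many $n$. Space $O(n)$ always suffices.

(b) Suppose $\mathcal P$ is small and contains a function that is $\delta$-far from symmetric, for a constant $\delta>0$. Then for all sufficiently small $\varepsilon$, every $q$-query $\varepsilon$-tester needs $n/2^{O(q)}$ space.

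*Proof.* Part (a) follows from Theorems 10, 14 and 16, together with $\kappa_\varepsilon\le2^n$.

For (b), the inequality $\binom Nm\ge2^{\min\{m,N-m\}}$ shows that the given function has at least $2^{\delta2^n}$ shuffles within the layers. For small $\varepsilon$, fewer functions than this are $4\varepsilon$-close to the small class $\mathcal P$. So the layers are not $4\varepsilon$-good. Theorem 16 gives $\log\kappa_{2\varepsilon}(\mathcal P)=\Omega(n)$, and Theorem 14 applies. □

### 6.4 Lower bounds for $k$-juntas and LTFs

In this subsection $\varepsilon\le1/6$. Both bounds follow from a discrepancy criterion.

**Lemma 18.** Suppose a $(q,s)$-algorithm $\varepsilon$-tests a small property $\mathcal P$, and let $\ell\ge2s+3q$. Let $(f_a)$ be a finite family in $\mathcal P$, with $a$ uniform, and write $F_a=(-1)^{f_a}$. Suppose that
$$\big|\mathbf E_{a,x}[\psi(a)\varphi(x)F_a(x)]\big|\le\Delta$$
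whenever $\|\varphi\|_1,\|\psi\|_1\le1$, $\|\varphi\|_\infty\le2^\ell$ and $\|\psi\|_\infty\le2^q$. Then $q(\Delta+2^{(\ell-n)/2})\ge1/6$.

*Proof.* The set $H=\{x:\nu(x)>2/2^n\}$ has density at most $1/2$. Let $G$ be a uniformly random $\pm1$-valued function, independent of $a$. Let $g_a$ equal $f_a$ on $H$ and $(1-G)/2$ elsewhere. By Lemma 3, $\mathbf E[\mathrm{acc}(f_a)-\mathrm{acc}(g_a)]\ge1/4$.

For $z\in\mathcal Z$, define
$$\varphi_z(x)=2^n\nu(z,x)\mathbf 1[x\notin H],\qquad\alpha_z=\nu(z)+\frac{2^{-q}}{|\mathcal Z|},\qquad\beta_z=1+\mathbf E_a[\Lambda_{f_a}(z)].$$
Then $\|\varphi_z\|_1\le\alpha_z$ and $\|\varphi_z\|_\infty\le2\le2^\ell\alpha_z$. By (1), $\sum_z\alpha_z\beta_z\le3$. Lemma 7 gives
$$\frac14\le\frac q2\sum_z\mathbf E_{a,G}\Big[\Lambda_{f_a}(z)\big(|\mathbf E_x[\varphi_zF_a]|+|\mathbf E_x[\varphi_zG]|\big)\Big].$$

For the first term, apply the hypothesis with $\varphi=\varphi_z/\alpha_z$ and $\psi(a)=\pm\Lambda_{f_a}(z)/\beta_z$, taking the sign of $\mathbf E_x[\varphi_zF_a]$. This bounds the term by $\alpha_z\beta_z\Delta$. For the second term,
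$$\mathbf E_G|\mathbf E_x[\varphi_zG]|\le2^{-n/2}\|\varphi_z\|_2\le2^{(\ell-n)/2}\alpha_z.$$
Summing over $z$ proves the lemma. □

**Theorem 19.** For $1\le k\le n^{0.49}$ and $k\log n\le s\le n$, testing $k$-juntas in space $s$ needs $\Omega(k\log(2nk/s))$ queries.

*Proof.* Even with unlimited memory, $\Omega(k\log2k)$ queries are needed when $k^2<n/3$. This is [Sağ18, Theorem 1.8] combined with the reduction of [BBM12]. It remains to prove $q=\Omega(k\log(n/s))$ when $s\le n/400$. We may assume $q\le k\log n\le s$.

Apply Lemma 18 with $\ell=5s$ to the parities of exactly $k$ variables. By Cauchy–Schwarz and Lemma 2,
$$\big|\mathbf E_{|S|=k}[\psi(S)\widehat\varphi(S)]\big|\le2^{q/2}\binom nk^{-1/2}\Big(\frac{4\ell}k\Big)^{k/2}\le2^{q/2}\Big(\frac{20s}n\Big)^{k/2}.$$
Since $q2^{(\ell-n)/2}=o(1)$, we obtain $7q\,2^{q/2}\ge(n/(20s))^{k/2}$. Take logarithms. □

**Theorem 20.** Every $(q,s)$-algorithm that tests LTFs has $q^3(s+q)=\Omega(n)$. In particular, $q=\Omega((n/s)^{1/4})$.

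*Proof.* Let $\ell=2s+3q$. We may assume $64q\ell\le n$. We apply Lemma 18 to $F_a(x)=F(x\oplus a)$, where $F$ is the $\pm1$-valued majority function. In bounding the discrepancy we take $n$ odd. For even $n$, use the majority of $n-1$ variables and average $\varphi$ over the last one.

We must bound
$$\mathbf E_{a,x}[\psi(a)\varphi(x)F(x\oplus a)]=\sum_S\widehat F(S)\widehat\psi(S)\widehat\varphi(S).$$
By symmetry and Parseval's identity, $|\widehat F(S)|\le\binom n{|S|}^{-1/2}$. Also $\widehat F(\emptyset)=0$ and $|\widehat F([n])|=|\widehat F(\{1\})|\le n^{-1/2}$ [O'D14, Section 5.3]. So levels 0 and $n$ together contribute at most $n^{-1/2}$.

Lemma 2 gives $\|\psi^{=j}\|_2\le(4q)^{j/2}$ for every $j\ge1$, where for $j>q$ we use $\|\psi\|_2\le2^{q/2}$. For $1\le j\le\ell$, level $j$ therefore contributes at most
$$(j/n)^{j/2}(4q)^{j/2}(4\ell/j)^{j/2}=(16q\ell/n)^{j/2}.$$
The same bound holds for level $n-j$, as we see by multiplying $\varphi$ and $\psi$ by $\chi_{[n]}$. All remaining levels together contribute at most
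$$\binom n\ell^{-1/2}\|\varphi\|_2\|\psi\|_2\le(4\ell/n)^{\ell/2}.$$
We may thus take $\Delta=O(\sqrt{q\ell/n})$, and Lemma 18 gives $q^3\ell=\Omega(n)$. □
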